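\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\CCV}{\operatorname{CCV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bfseries Damped Belief Sharing for Communication-Optimal Online Convex Optimization with Nonseparable Costs and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When networked agents share a cost and constraints that do not split into individual terms, each agent evaluates its partial gradient at a belief about the joint action, and keeping the beliefs current takes communication. Pan, Li, Guo, and Chen recently obtained $O(T^{2/3})$ expected regret and cumulative constraint violation over $T$ rounds, using a randomized trigger that makes $\Theta(T)$ broadcasts per agent. Under the same assumptions, we obtain $O(\sqrt T)$ regret and, for large $T$, zero cumulative violation with only $O(\sqrt T)$ broadcasts per agent. Without Slater's condition the violation is $O(\sqrt T\log T)$. In our algorithm all agents use the same stale belief, so that staleness causes only a second-order error, and a damping term cancels this error. On any graph of diameter $\Delta$, a budget of $K$ broadcasts per agent gives regret $O(\sqrt T+T/K+\Delta)$. We prove a matching lower bound for every deterministic event-triggered protocol, and for every randomized one facing an adaptive adversary. Both bounds extend to dynamic regret.
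\end{abstract}

\section{Introduction}
In distributed online convex optimization, a group of agents chooses a joint action in each round before the cost and the constraints of that round are known. The group aims to compete with the best feasible action in hindsight while meeting the constraints in the long run. If costs and constraints are sums of single-agent terms, an agent can compute its gradients from its own action, and coordination reduces to agreeing on a multiplier \cite{yi20}.

Many team objectives, such as the coverage of a sensor network, have no such decomposition. The partial gradient of one agent then depends on the actions of the others, which it does not observe. The usual remedy is to maintain beliefs about the joint action and to average them with neighbors \cite{lee18,pavel20,pan26a}. For online problems with nonseparable costs and constraints, Pan et al.\ \cite{pan26a} report $O(\sqrt T)$ regret and violation when every agent broadcasts in every round.

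To save communication, Pan, Li, Guo, and Chen \cite{pan26b} let each agent transmit with a probability that grows with the effect of its stale state on the KKT operator. Under a uniform Slater condition they prove $O(T^{2/3})$ expected regret and $O(T^{2/3})$ expected cumulative constraint violation (CCV). Their activation probabilities have a constant floor, so the expected number of broadcasts is still linear in $T$. Sharpening the consensus analysis would not be enough to change this. Gradient descent with step $\alpha$ moves by up to order $\alpha H$ in $H$ rounds. Charging this belief error linearly gives regret of order $1/\alpha+\alpha HT\ge2\sqrt{HT}$, which is optimal only for bounded $H$.

We observe that \emph{a stale belief costs much less if all agents hold the same one}. At a common belief $z$, the partial gradients form a true gradient, and a convex $1$-smooth cost satisfies
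\begin{equation}
f(a)-f(u)\le\langle\nabla f(z),a-u\rangle+\tfrac12\|a-z\|^2 .
\label{eq:three}
\end{equation}
The error is now quadratic. It need not be small, since the action can cross the whole domain in $\sqrt T$ rounds. However, pulling each action toward its own moving average produces a negative quadratic term that cancels it, at an additive price of $O(H)$.

We build a \emph{damped belief-sharing} algorithm on this observation. Constraints need a further device, because no agent knows their values at the implemented action, and that error is of first order. Each agent records its share of the error in a ledger, and the ledgers are fed gradually into a damped dual update.

The paper establishes the following.
\begin{itemize}
\item \emph{Optimal regret with sparse communication:} Under the assumptions of \cite{pan26b}, $\lceil\sqrt T\rceil$ broadcasts per agent give $O(\sqrt T)$ regret and, for large $T$, zero CCV on every input sequence. The algorithm can also run on the trigger of \cite{pan26b}, with the floor lowered to $T^{-1/2}\ln T$ (Cor.~\ref{cor:rates}).
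\item \emph{Additive price of staleness:} Beliefs that are $H$ rounds old give regret $O(\sqrt T+H)$. With no constraint qualification, the violation on every interval exceeds this bound by at most a logarithmic factor (Thms.~\ref{thm:regret} and~\ref{thm:ccv}).
\item \emph{Matching lower bound:} With $K$ broadcasts per agent, graph diameter $\Delta$, and comparators of path length $P$, the minimax regret against adaptive adversaries is, up to absolute constants, the smaller of $T$ and
\[
\sqrt{(1+P)T}+(1+P)\,(T/K+\Delta)
\]
(Cor.~\ref{cor:rates} and Thm.~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Related works.}
The closest results are \cite{pan26a,pan26b} and the unconstrained $O(\sqrt T)$ bound of \cite{lee18}, all of which use $\Theta(T)$ broadcasts. For a single agent, $O(\sqrt T)$ regret is compatible with $O(\sqrt T)$ violation under Slater's condition \cite{neely17}, and with $O(\sqrt T\log T)$ violation without it \cite{sinha24,yu26}. In a different distributed model, every agent chooses a whole decision vector and is evaluated on the sum of all private losses. Event triggering for that model is studied in \cite{zhang23}, and $K$ communication rounds force regret $\Omega(T/\sqrt K)$ there \cite{wan22}.

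Several of our tools come from other settings. A proximal pull toward an averaged iterate appears in elastic averaging \cite{zhang15} and in the smoothed augmented Lagrangian method \cite{zhang20}, and \cite{you21} applies it to both variables of a saddle flow. The ledger is a form of error feedback \cite{stich20}. Our resets adapt the exponential weighting of \cite{sinha24} and the idea in \cite{yu26} of writing off some violation to pay for regret. Tightening the constraints to remove violation follows \cite{mahdavi12}, and the treatment of path length follows \cite{zinkevich03,zhang18}. The lower bound uses a variant, for counted messages, of the $\Omega(T/\sqrt K)$ bound for $K$ switches in \cite{chen20}. To our knowledge, the additive dependence on staleness and the resulting tight trade-off are new.

\section{Problem formulation}\label{sec:problem}
There are $N\ge2$ agents on a graph $\mathcal G$. In round $t\le T$, agent $i$ implements $a_{i,t}$ in a compact convex set $\mathcal A_i\subset\mathbb R^{d_i}$. The joint action $a_t$ lies in $\mathcal A=\prod_i\mathcal A_i\subset\mathbb R^d$. The round has a cost $f_t:\mathcal A\to\mathbb R$ and constraints $g_t=(g_{k,t})_{k=1}^m:\mathcal A\to\mathbb R^m$.

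After acting, agent $i$ gains access to the maps
\begin{equation}
\nabla_{a_i}f_t(\cdot),\qquad\nabla_{a_i}g_t(\cdot),\qquad g_t(\cdot),
\label{eq:feedback}
\end{equation}
which make up the local KKT operator used in \cite{pan26b}. (With full gradients, each agent could simulate a centralized method and no messages would be needed.) Our algorithm evaluates \eqref{eq:feedback} at one point per round. The agent may then broadcast to its neighbors, who receive the message before the next round.

Fix a known $P\ge0$. A \emph{comparator} is a sequence $u_t\in\mathcal A$ with $g_t(u_t)\preceq0$ for all $t$ and with path length $\sum_{t<T}\|u_{t+1}-u_t\|\le P$. The regret is
\[
\Reg_P(T)\coloneqq\max_{\text{comparators}}\ \sum_{t=1}^T\bigl[f_t(a_t)-f_t(u_t)\bigr].
\]
The violation of constraint $k$ on an interval $I$ of rounds is
\[
\CCV_k(I)\coloneqq\Bigl[\sum_{t\in I}g_{k,t}(a_t)\Bigr]_+ ,
\]
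written $\CCV_k(T)$ when $I$ is the whole horizon. The metrics of \cite{pan26b} are the static regret $\Reg_0(T)$ and $\CCV_k(T)$.

\begin{assumption}\label{ass:main}
\textup{(i)} The set $\mathcal A$ has diameter at most $1$. All $f_t$ and $g_{k,t}$ are convex and differentiable, and on $\mathcal A$
\[
\|\nabla f_t\|\le1,\qquad\|g_t\|\le\tfrac12,\qquad\|\nabla g_t\|_{\mathrm F}\le\tfrac12 .
\]
The map $\nabla f_t$ is $1$-Lipschitz, and each $\nabla g_{k,t}$ is $m^{-1/2}$-Lipschitz.

\textup{(ii)} At least one comparator exists.

\textup{(iii)} The graph $\mathcal G$ is undirected and connected, with diameter $\Delta$.
\end{assumption}

Part (i) is the regularity assumption of \cite{pan26b} in convenient units. In the notation of that paper, divide actions and path lengths by $D=D_{\mathcal A}$, costs by $\max\{G_fD,L_fD^2\}$, and constraints by $\max\{2G_H,2G_gD,\sqrt mL_{\nabla g}D^2\}$. We say that the constraints have \emph{Slater margin} $\varepsilon>0$ if some $\bar a\in\mathcal A$ satisfies $g_t(\bar a)\preceq-\varepsilon\one$ for all $t$. The analysis of \cite{pan26b} assumes such a margin and uses it to size the dual domain. Here it is optional, and $2/\varepsilon$ is read as $\infty$ when there is none.

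\paragraph*{Notation}
Norms are Euclidean, $\Pi$ denotes projection, and $\preceq$ and $[\cdot]_+$ act componentwise. We put $\omega\coloneqq1+2P$ and $\log_2^+x\coloneqq\max\{0,\log_2x\}$. For a sequence $(x_t)$ and an interval $I$, let $\|x\|_I^2\coloneqq\sum_{t\in I}\|x_t\|^2$.

\section{Damped Belief Sharing}\label{sec:algorithm}
Fix an integer $H\ge1$. Besides its action, agent $i$ keeps a moving average $r_{i,t}\in\mathcal A_i$ and a ledger $q_{i,t}\in\mathbb R^m$. Let $r_t$ stack the averages and let $q_t=\sum_iq_{i,t}$. We say that the \emph{staleness is at most $H$} if, in every round $t$, all agents know the same snapshot
\[
z_t\coloneqq r_{s(t)},\qquad\widehat q_t\coloneqq q_{s(t)},
\]
where $\max\{1,t-H\}\le s(t)\le t$. The vector $z_t$ is the common belief, and $z_t^i$ is its $i$th block. The updates use no other communicated information. Their parameters are
\begin{equation}
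\begin{gathered}
S=160\bigl(\sqrt{\omega T}+\omega H\bigr),\qquad\rho=152,\\
\alpha=\tfrac1{154}\sqrt{\omega/T},\qquad\beta=1/(4S).
\end{gathered}
\label{eq:parameters}
\end{equation}
We have not optimized the constants. The agents start from a commonly known $r_1=a_1\in\mathcal A$, with cost weight $\theta_1=1$ and with $q_{i,1}=v_1=\lambda_1=\mu_1=0\in\mathbb R^m$.

\paragraph*{Primal step}
Agent $i$ evaluates \eqref{eq:feedback} at $z_t$ and sets
\begin{subequations}\label{eq:primal}
\begin{align}
d_{i,t}&=\theta_t\nabla_{a_i}f_t(z_t)+\nabla_{a_i}g_t(z_t)^{\!\top}\lambda_t\nonumber\\
&\qquad+\rho\,(a_{i,t}-r_{i,t}),\\
a_{i,t+1}&=\Pi_{\mathcal A_i}[a_{i,t}-\alpha d_{i,t}],\\
r_{i,t+1}&=r_{i,t}+(a_{i,t}-r_{i,t})/H.
\end{align}
\end{subequations}
The action reacts to local feedback in every round, while the average, which is what the agent reports, moves slowly.

\paragraph*{Ledger}
The agent records how its deviation from the belief affects the constraints:
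\begin{align*}
e_{i,t}&=\nabla_{a_i}g_t(z_t)(a_{i,t}-z_t^i)+\frac{\|a_{i,t}-z_t^i\|^2}{2\sqrt m}\one,\\
q_{i,t+1}&=q_{i,t}+e_{i,t}.
\end{align*}
The sum $e_t=\sum_ie_{i,t}$ equals $\nabla g_t(z_t)(a_t-z_t)+\frac{\|a_t-z_t\|^2}{2\sqrt m}\one$. Assumption~\ref{ass:main}(i) therefore gives
\begin{equation}
g_t(a_t)\preceq g_t(z_t)+e_t,\qquad\|e_t\|\le\|a_t-z_t\|\le1 .
\label{eq:majorant}
\end{equation}

\paragraph*{Dual step and resets}
The vector $v_t$ is the part of the ledgers already charged to the multiplier $\lambda_t$, and $\mu_t$ is a moving average of the multiplier. Every agent computes
\begin{subequations}\label{eq:dual}
\begin{align}
v_{t+1}&=v_t+(\widehat q_t-v_t)/H,\\
\widehat g_t&=g_t(z_t)+v_{t+1}-v_t,\\
\lambda_t^+&=\bigl[\lambda_t+\beta(\widehat g_t-\lambda_t+\mu_t)\bigr]_+,\label{eq:lambda}\\
\mu_t^+&=\mu_t+(\lambda_t-\mu_t)/H,\label{eq:mu}
\end{align}
\end{subequations}
and then
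\[
(\lambda_{t+1},\mu_{t+1},\theta_{t+1})=
\begin{cases}
(\lambda_t^+,\mu_t^+,\theta_t),&\|\lambda_t^+\|\le1,\\
(0,0,\theta_t/2),&\text{otherwise}.
\end{cases}
\]
The second case is a \emph{reset}. The rounds with $\theta_t=2^{-j}$ form \emph{phase} $j$. These updates depend only on $g_t(z_t)$ and $\widehat q_t$, so all agents hold identical copies of $v_t,\lambda_t,\mu_t,\theta_t$ without exchanging them. The vectors $\lambda_t,\mu_t,\mu_t^+$ are nonnegative and have norm at most $1$.

\paragraph*{Delivering the snapshots}
Bounded staleness can be arranged within a prescribed budget, or on top of a given trigger.

\begin{proposition}[Communication]\label{prop:comm}
\textup{(a)} For every integer $K\ge1$, a deterministic schedule has staleness at most $H=\lceil2T/K\rceil+2\Delta$, with each agent broadcasting at most $K$ messages of at most $d+m$ numbers.

\textup{(b)} Suppose agents may broadcast only when activated, and each agent is activated in each round with conditional probability at least $p$ given the past. Then staleness at most
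\[
H=2\bigl\lceil2(\Delta+3\ln(NT))/p\bigr\rceil
\]
is achievable with probability at least $1-T^{-2}$, using messages of at most $d+Nm$ numbers.
\end{proposition}
\begin{proof}
Take snapshots in the rounds $s=1+\tau,1+2\tau,\ldots$ up to $T$. The snapshot of round $1$ is known from the start.

(a) Let $\tau=\lceil2T/K\rceil$ and fix a breadth-first spanning tree. In round $s+\Delta-h$, each agent of depth $h\ge1$ broadcasts the blocks $r_{j,s}$ and the sum of the $q_{j,s}$ over its subtree. In round $s+\Delta+h$, each agent of depth $h<\Delta$ broadcasts $(r_s,q_s)$. All agents adopt this snapshot in round $s+2\Delta$, so $t-s(t)<\tau+2\Delta$. There are at most $K/2$ snapshots, and each costs an agent at most two messages.

(b) Let $\tau=H/2$. In rounds $s,\ldots,s+\tau-1$, an activated agent broadcasts all pairs $(r_{j,s},q_{j,s})$ that it holds. It adopts the snapshot in round $s+\tau$ if it has every pair, and otherwise keeps its previous one. Fix a snapshot with $s+\tau\le T$, an origin, a destination, and a shortest path between them. Call a round successful if the furthest vertex of the path holding the origin's pair is activated. Any $\Delta$ successes deliver the pair. By successive conditioning, the number $Z$ of successes satisfies $\E\,2^{-Z}\le(1-p/2)^\tau$. Hence $\mathbb P(Z<\Delta)\le2^\Delta e^{-p\tau/2}\le(NT)^{-3}$. A union bound over at most $N^2T$ choices finishes the proof.
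\end{proof}

Part (b) uses only the floor, so it covers the KKT-perturbation rule of \cite{pan26b} whatever scores it is given. Both parts also hold on strongly connected directed graphs, using an in-tree and an out-tree in (a).

\section{Regret and Constraint Violation Analysis}\label{sec:analysis}
The two lemmas and two theorems below suppose Assumption~\ref{ass:main}, staleness at most $H$, and the parameters \eqref{eq:parameters}. They hold for every realization, even if the functions are chosen adaptively. Define the scaled uncharged and unreported parts of the ledgers,
\[
b_t\coloneqq(q_t-v_t)/H,\qquad w_t\coloneqq(q_t-\widehat q_t)/H .
\]
Since $v_{t+1}-v_t=b_t-w_t$, we have
\begin{align}
H(b_{t+1}-b_t)&=e_t+w_t-b_t,\label{eq:backlog}\\
g_t(z_t)+e_t&=\widehat g_t+H(b_{t+1}-b_t).\label{eq:balance}
\end{align}

The first lemma bounds all errors due to staleness by the distance between the actions and their averages. The multiplicative constants do not depend on $H$.

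\begin{lemma}\label{lem:staleness}
For all $t$, $\|b_t\|\le2$ and $\|\widehat g_t\|\le4$. On every interval $I$,
\begin{align*}
\|a-z\|_I^2&\le4\|a-r\|_I^2+2H,\\
\max\bigl\{\|e+w\|_I^2,\|b\|_I^2\bigr\}&\le4\|a-z\|_I^2+6H .
\end{align*}
\end{lemma}

The damping terms absorb these errors. The result is a primal--dual inequality with no remainder to estimate.

\begin{lemma}\label{lem:drift}
Let $I=[t_0,t_1]$ lie within one phase, with cost weight $\theta$. For every sequence $u_t\in\mathcal A$ of path length at most $P$,
\begin{multline*}
\sum_{t\in I}\Bigl(\theta\bigl[f_t(a_t)-f_t(u_t)\bigr]-\langle\lambda_t,g_t(u_t)\rangle\Bigr)\\
+2S\bigl(\|\lambda_{t_1}^+\|^2-\|\lambda_{t_0}\|^2\bigr)\le S .
\end{multline*}
\end{lemma}

By Lemma~\ref{lem:drift}, a phase that ends in a reset has negative regret, and this pays for the next phase. Each phase contributes $O(S)$ violation, and the number of phases is logarithmic.

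\begin{theorem}[Static and dynamic regret]\label{thm:regret}
For all $T\ge1$ and $P\ge0$,
\[
\Reg_P(T)\le S=160\bigl(\sqrt{\omega T}+\omega H\bigr).
\]
For $P=0$ this reads $\Reg_0(T)\le160(\sqrt T+H)$.
\end{theorem}

\begin{theorem}[Cumulative constraint violation]\label{thm:ccv}
\textup{(i)} For every $k$ and every interval $I$,
\[
\CCV_k(I)\le5S\bigl(2+\log_2^+\min\{T/S,\,2/\varepsilon\}\bigr).
\]
This needs no knowledge of $\varepsilon$.

\textup{(ii)} Suppose a Slater margin $\varepsilon>0$ is known and $\delta\coloneqq5S\log_2(16/\varepsilon)/T\le\varepsilon/2$. Run the algorithm on $g_t+\delta\one$ in place of $g_t$. Then, for the original problem, $\CCV_k(T)=0$ for every $k$, and
\[
\Reg_P(T)\le S\bigl(1+5\varepsilon^{-1}\log_2(16/\varepsilon)\bigr).
\]
\end{theorem}

\begin{corollary}[Rates]\label{cor:rates}
Suppose Assumption~\ref{ass:main} holds. With at most $K$ broadcasts per agent,
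\begin{equation}
\Reg_P(T)\le160\bigl(\sqrt{\omega T}+\omega(2T/K+3\Delta)\bigr),
\label{eq:tradeoff}
\end{equation}
and every $\CCV_k(I)$ is at most $5(2+\log_2T)$ times the right side. Next let $P=0$, and fix the graph and a known Slater margin. For all sufficiently large $T$:

\textup{(a)} $\lceil\sqrt T\rceil$ broadcasts per agent give $\Reg_0(T)=O(\sqrt T)$ and $\CCV_k(T)=0$.

\textup{(b)} Any trigger with floor $p\ge T^{-1/2}\ln T$ gives $\E[\Reg_0(T)]=O(\sqrt T)$ and $\E[\CCV_k(T)]\le1/T$.
\end{corollary}
\begin{proof}
Insert the values of $H$ from Proposition~\ref{prop:comm} into the two theorems. In (a) and (b) we have $H=O(\sqrt T)$, so $\delta\to0$ and Theorem~\ref{thm:ccv}(ii) applies for large $T$. Regret and violation never exceed $T$, so the failure event in (b) adds at most $1/T$ to either expectation.
\end{proof}

In our units, \eqref{eq:tradeoff} involves neither $N$ nor a spectral gap. For $P=0$, a diameter as large as $\sqrt T$ leaves the rate unchanged.

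\section{Communication Lower Bounds}\label{sec:lower}
A \emph{protocol} lets each agent draw its action, its decision to broadcast, and its message from distributions determined by its own history. The history consists of the agent's past actions, the entire maps \eqref{eq:feedback} revealed so far, and the messages it has sent and received. Messages may have any length, and silence may carry information. The protocol has \emph{budget} $K$ if, against every adversary, each agent broadcasts in at most $K$ rounds in expectation. An \emph{adaptive adversary} chooses $(f_t,g_t)$ after seeing the actions and messages of earlier rounds.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every connected graph, all integers $T,K\ge1$, and every $P\ge0$, there are action sets on which every protocol of budget $K$ obeys both bounds below.

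\textup{(i)} Some adaptive adversary forces
\[
\E[\Reg_P(T)]\ge c\min\bigl\{T,\sqrt{\omega T}+\omega(T/K+\Delta)\bigr\}.
\]

\textup{(ii)} If $K\le T/4$, some adaptive adversary forces
\[
\max\Bigl\{\E[\Reg_0(T)],\ \E\sum_{t=1}^T[g_t(a_t)]_+\Bigr\}\ge\frac{cT}{\sqrt K}.
\]
Both adversaries obey Assumption~\ref{ass:main} with $m=1$ and an absolute Slater margin. For a deterministic protocol, each can be replaced by a sequence fixed in advance.
\end{theorem}

Part (i) matches \eqref{eq:tradeoff} together with the trivial bound $T$. Thus, in this model, no triggering rule attains $O(\sqrt T)$ regret with $o(\sqrt T)$ broadcasts. Part (ii) concerns the stricter violation measure used in \cite{pan26a,sinha24}, where slack in one round cannot offset violation in another. Keeping both that measure and the regret at $O(\sqrt T)$ takes $\Omega(T)$ broadcasts. Our savings therefore depend on using the long-run measure of \cite{pan26b}.

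\section{Conclusion}\label{sec:conclusion}
A common belief, damped updates, and a ledger for the constraint error make the price of stale information additive under nonseparable coupling. This replaces the $O(T^{2/3})$ guarantees of \cite{pan26b} by $O(\sqrt T)$ regret and zero cumulative violation, while the number of broadcasts falls from $\Theta(T)$ to $O(\sqrt T)$. Against adaptive adversaries, the regret bound \eqref{eq:tradeoff} is optimal in the horizon, the budget, the diameter, and the path length.

We have not settled whether a randomized trigger can use fewer messages when the sequence is fixed in advance, since our lower bound for randomized protocols relies on adaptivity. The dynamic guarantee also requires a known bound on the path length. Removing that requirement, and allowing bandit feedback, are natural next steps.

\appendix
The upper-bound proofs for the algorithm use $\|g_t\|\le1$ in place of $\|g_t\|\le\frac12$. The slack allows them to be applied to the tightened constraints.

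\subsection{Proof of Lemma~\ref{lem:staleness}}
Write $I=[t_0,t_1]$. Let $0\le x_s\le1$ be scalars with $x_s=0$ for $s<1$. By Jensen's inequality,
\begin{equation}
\sum_{t\in I}\Bigl(\frac1H\sum_{s=t-H}^{t-1}x_s\Bigr)^2\le\sum_{s=t_0-H}^{t_1-1}x_s^2\le\|x\|_I^2+H .
\label{eq:window}
\end{equation}
The updates give
\[
r_t-z_t=\frac1H\sum_{s=s(t)}^{t-1}(a_s-r_s),\qquad w_t=\frac1H\sum_{s=s(t)}^{t-1}e_s .
\]
Applying \eqref{eq:window} to $x_s=\|a_s-r_s\|$ yields $\|r-z\|_I^2\le\|a-r\|_I^2+H$. Hence
\[
\|a-z\|_I^2\le2\|a-r\|_I^2+2\|r-z\|_I^2\le4\|a-r\|_I^2+2H .
\]
By \eqref{eq:majorant}, $\|w_t\|\le1$, and \eqref{eq:window} with $x_s=\|a_s-z_s\|$ gives $\|w\|_I^2\le\|a-z\|_I^2+H$. Therefore
\[
\|e+w\|_I^2\le4\|a-z\|_I^2+2H .
\]

By \eqref{eq:backlog}, $b_{t+1}$ is the convex combination $(1-\frac1H)b_t+\frac1H(e_t+w_t)$. As $b_1=0$, induction gives $\|b_t\|\le2$, and then $\|\widehat g_t\|\le1+\|b_t\|+\|w_t\|\le4$. Convexity of the squared norm gives
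\[
\|b_t\|^2\le H\bigl(\|b_t\|^2-\|b_{t+1}\|^2\bigr)+\|e_t+w_t\|^2 .
\]
Summing over $I$, we get $\|b\|_I^2\le4H+\|e+w\|_I^2\le4\|a-z\|_I^2+6H$.
\hfill\QED

\subsection{Proof of Lemma~\ref{lem:drift}}
All sums run over $I$. Put
\[
U=\|a-r\|_I,\qquad X=\|a-z\|_I,\qquad Y=\|\lambda-\mu\|_I .
\]
We use two elementary facts. First, if $x^+=x+(y-x)/H$, then for every $u$,
\begin{multline}
2\langle y-x,y-u\rangle\ge\|y-x\|^2\\
+H\bigl(\|x^+-u\|^2-\|x-u\|^2\bigr).
\label{eq:damping}
\end{multline}
Indeed, the left side equals $\|y-x\|^2+\|y-u\|^2-\|x-u\|^2$, and $\|x^+-u\|^2\le(1-\frac1H)\|x-u\|^2+\frac1H\|y-u\|^2$. Second, every sequence $x_t\in\mathcal A$ satisfies
\begin{equation}
\sum\bigl(\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2\bigr)\le1+2P=\omega,
\label{eq:path}
\end{equation}
because $\|x-u_{t+1}\|^2-\|x-u_t\|^2\le2\|u_{t+1}-u_t\|$ for $x\in\mathcal A$.

\emph{Primal estimate.}
The stacked direction has $\|d_t\|\le1+\frac12+\rho\le154$. Since $\mathcal A$ is a product, $a_{t+1}=\Pi_{\mathcal A}[a_t-\alpha d_t]$. The usual projection inequality and \eqref{eq:path} give
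\[
\sum\langle d_t,a_t-u_t\rangle\le\frac{\omega}{2\alpha}+\frac{154^2\alpha T}{2}=154\sqrt{\omega T}.
\]
From \eqref{eq:damping} with $(x,y,u)=(r_t,a_t,u_t)$ and from \eqref{eq:path},
\[
\rho\sum\langle a_t-r_t,a_t-u_t\rangle\ge76U^2-76\omega H .
\]
Convexity of the constraints gives
\[
g_t(z_t)+e_t-g_t(u_t)\preceq\nabla g_t(z_t)(a_t-u_t)+\frac{\|a_t-z_t\|^2}{2\sqrt m}\one .
\]
Take the inner product with $\lambda_t\succeq0$ and add $\theta$ times \eqref{eq:three} for $f_t$. As $\langle\lambda_t,\one\rangle\le\sqrt m$ and $\theta\le1$, the resulting right side is at most
\[
\langle d_t-\rho(a_t-r_t),a_t-u_t\rangle+\|a_t-z_t\|^2 .
\]
Let $\Gamma=\sum\langle\lambda_t,g_t(z_t)+e_t\rangle$. Summing, we obtain
\begin{multline}
\sum\Bigl(\theta\bigl[f_t(a_t)-f_t(u_t)\bigr]-\langle\lambda_t,g_t(u_t)\rangle\Bigr)+\Gamma\\
\le154\sqrt{\omega T}+76\omega H-76U^2+X^2 .
\label{eq:primal_estimate}
\end{multline}

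\emph{Dual estimate.}
We bound $\Gamma$ from below, treating the two terms on the right of \eqref{eq:balance} in turn. For $t_0\le t<t_1$ there is no reset, so $\lambda_{t+1}=\lambda_t^+$ and $\mu_{t+1}=\mu_t^+$. Since $\|\widehat g_t-\lambda_t+\mu_t\|\le6$, \eqref{eq:lambda} implies
\[
\frac{\|\lambda_t^+\|^2-\|\lambda_t\|^2}{2\beta}\le\langle\lambda_t,\widehat g_t\rangle-\langle\lambda_t,\lambda_t-\mu_t\rangle+18\beta .
\]
By \eqref{eq:damping} with $(x,y,u)=(\mu_t,\lambda_t,0)$, we have $\sum\langle\lambda_t,\lambda_t-\mu_t\rangle\ge(Y^2-H)/2$. Also $18\beta T\le\sqrt T$. Writing $\Psi=2S(\|\lambda_{t_1}^+\|^2-\|\lambda_{t_0}\|^2)$, we get
\begin{equation}
\sum\langle\lambda_t,\widehat g_t\rangle\ge\Psi+\tfrac12Y^2-\tfrac12H-\sqrt T .
\label{eq:dual_one}
\end{equation}

For the second term, \eqref{eq:mu} gives the identity
\begin{multline*}
H\langle\lambda_t,b_{t+1}-b_t\rangle=H\langle\mu_t^+,b_{t+1}\rangle-H\langle\mu_t,b_t\rangle\\
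+\langle\lambda_t-\mu_t,\chi_t\rangle,
\end{multline*}
where $\chi_t=H(b_{t+1}-b_t)-b_{t+1}$. By \eqref{eq:backlog},
\[
\chi_t=(1-\tfrac1H)(e_t+w_t)-(2-\tfrac1H)b_t,
\]
so Lemma~\ref{lem:staleness} gives $\|\chi\|_I^2\le9(4X^2+6H)$. The first two terms on the right of the identity telescope to at least $-4H$. Young's inequality applied to the third yields
\begin{equation}
\sum H\langle\lambda_t,b_{t+1}-b_t\rangle\ge-\tfrac12Y^2-18X^2-31H .
\label{eq:dual_two}
\end{equation}
Adding \eqref{eq:dual_one} and \eqref{eq:dual_two} cancels $Y^2$ and gives
\[
\Gamma\ge\Psi-\sqrt T-18X^2-32H .
\]

\emph{Combining the estimates.}
By \eqref{eq:primal_estimate}, the left side of the lemma is at most
\[
155\sqrt{\omega T}+76\omega H+32H+19X^2-76U^2 .
\]
Lemma~\ref{lem:staleness} gives $19X^2-76U^2\le38H$. The total is thus at most $155\sqrt{\omega T}+146\omega H\le S$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:regret}}
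Fix a comparator, and let $R_j$ be the regret against it during phase $j$. Let $J$ be the phase containing round $T$. Apply Lemma~\ref{lem:drift} to a whole phase. The multiplier is zero in its first round, and $\langle\lambda_t,g_t(u_t)\rangle\le0$ throughout. For $j<J$ the last round has $\|\lambda_{t_1}^+\|>1$. Hence
\begin{equation}
R_j\le-2^jS\quad(j<J),\qquad R_J\le2^JS .
\label{eq:phases}
\end{equation}
The total regret is at most $S\bigl(2^J-\sum_{j<J}2^j\bigr)=S$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:ccv}}
(i) First let $I=[t_0,t_1]$ lie within one phase. From \eqref{eq:lambda} and \eqref{eq:mu},
\[
\widehat g_t\preceq(\lambda_t^+-\lambda_t)/\beta+H(\mu_t^+-\mu_t).
\]
Together with \eqref{eq:majorant} and \eqref{eq:balance}, this gives
\begin{multline*}
\sum_{t\in I}g_t(a_t)\preceq(\lambda_{t_1}^+-\lambda_{t_0})/\beta+H(\mu_{t_1}^+-\mu_{t_0})\\
+H(b_{t_1+1}-b_{t_0}).
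\end{multline*}
Here $\lambda_{t_0},\mu_{t_0}\succeq0$ and $\|\lambda_{t_1}^+\|\le1+6\beta$. Each component is therefore at most $4S+6+5H\le5S$. An arbitrary interval meets at most $J+1$ phases, so it remains to bound $J$.

Let $j<J$. Each round has regret at least $-1$, so \eqref{eq:phases} implies $2^j\le T/S$. Suppose there is a Slater margin and $\theta=2^{-j}\le\varepsilon/2$. Let $t_1$ be the last round of phase $j$, and let $t_0$ be the last round of that phase with $\|\lambda_{t_0}\|\le\frac12$. Apply Lemma~\ref{lem:drift} on $[t_0,t_1]$ with $u_t\equiv\bar a$. The summand at $t_0$ is at least $-1$, and each later one is at least $-\theta+\varepsilon\|\lambda_t\|\ge0$. Thus $-1+\frac32S\le S$, which contradicts $S\ge160$.

Every $j<J$ therefore satisfies $2^j\le\min\{T/S,2/\varepsilon\}$. It follows that $J+1\le2+\log_2^+\min\{T/S,2/\varepsilon\}$, which proves (i).

(ii) Since $\sqrt m\,\varepsilon\le\|g_t(\bar a)\|\le\frac12$, the tightened constraints have norm at most $1$. Their gradients are unchanged, and they have Slater margin $\varepsilon/2$. By (i),
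\[
\sum_{t=1}^T\bigl(g_{k,t}(a_t)+\delta\bigr)\le5S\log_2(16/\varepsilon)=\delta T,
\]
so $\CCV_k(T)=0$. Given a comparator $u_t$ for the original problem, put $u_t'=(1-\delta/\varepsilon)u_t+(\delta/\varepsilon)\bar a$. Then $g_t(u_t')+\delta\one\preceq0$, the path length does not increase, and $f_t(u_t')-f_t(u_t)\le\delta/\varepsilon$. Theorem~\ref{thm:regret} for the tightened problem gives $\Reg_P(T)\le S+\delta T/\varepsilon$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose agents $i$ and $j$ at distance $\Delta$. They control $x\in[-1,1]$ and $y\in[-1,1]$, respectively, and all other action sets are $\{0\}$. The rescaling of Section~\ref{sec:problem} changes the costs and constraints below only by absolute factors. After it, each jump of a comparator has length at most $1$. With $n=\min\{\lfloor P\rfloor+1,T\}$, a comparator may thus take a separate constant value on each of $n$ consecutive \emph{segments} of rounds.

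For part (i) the constraint is a negative constant. We prove three bounds.

\emph{Horizon.}
Use segments of length $\lfloor T/n\rfloor$. On them let $f_t=\sigma_tx$ with independent uniform signs $\sigma_t$, and let $f_t=0$ elsewhere. The expected cost of the agents is zero. By Khintchine's inequality, the expected regret is at least $n\sqrt{\lfloor T/n\rfloor/3}\ge\sqrt{nT/6}$. This is the standard argument \cite{zhang18}.

The other two bounds use
\[
f_t(x,y)=\eta\zeta_tx+\tfrac12(x-y)^2,
\]
where $0<\eta\le1$, $|\zeta_t|\le1$, and $\zeta_t=0$ outside the segments. Only the feedback of agent $i$ depends on $\zeta_t$. Minimizing over $x\in\mathbb R$ shows that $f_t(x,y)\ge\eta\zeta_ty-\eta^2\zeta_t^2/2$. On each segment $I$, compare with $x=y=-\sgn\sum_{t\in I}\zeta_t$. This gives
\begin{equation}
\Reg_P(T)\ge\eta V-\frac{\eta^2}2\sum_t\zeta_t^2,
\label{eq:reduction}
\end{equation}
where $V=\sum_IV_I$ and $V_I=\sum_{t\in I}\zeta_ty_t+\bigl|\sum_{t\in I}\zeta_t\bigr|$.

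\emph{Diameter.}
Use $\eta=1$ and segments of length $\ell=\min\{\Delta,\lfloor T/n\rfloor\}$. On each segment let $\zeta_t$ equal one fresh uniform sign. Information crosses one edge per round, so $y_t$ is independent of this sign throughout the segment. Hence $\E V=n\ell$, and \eqref{eq:reduction} gives expected regret at least $n\ell/2\ge\min\{n\Delta,T\}/4$.

\emph{Budget.}
Let $\kappa=\lceil K/n\rceil$, so that $T/\kappa\ge\frac12\min\{nT/K,T\}$. We show that the regret is $\Omega(T/\kappa)$. If $4n\kappa>T$, then $T/\kappa<4n\le4\sqrt{nT}$ and the first bound suffices. Otherwise, let each segment consist of $M=4\kappa$ windows of length $\ell=\lfloor T/(nM)\rfloor$, and put $R=\ell\sqrt M\ge2\ell$.

Consider one segment $I$. Let $Q_k$ be the sum of $\zeta_t$ over its $k$th window, and let $\Sigma_k=Q_1+\dots+Q_k$, with $\Sigma_0=0$. Call window $k$ \emph{live} if $|\Sigma_{k-1}|<R$. Let $\bar y_t$ be the mean of the distribution from which agent $j$ draws $y_t$. It is a function of that agent's history, so the adversary can compute it. In a live window the adversary draws one fresh uniform sign $\sigma_k$ and plays
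\[
\zeta_t=\tfrac12\bigl[\sigma_k+\sgn(\bar y_t+\Sigma_{k-1}/R)\bigr].
\]
In other windows it plays $\zeta_t=0$. In both cases $\zeta_t(\bar y_t+\Sigma_{k-1}/R)\ge0$. Moreover, $\E[\zeta_ty_t]=\E[\zeta_t\bar y_t]$ and $2\sum_kQ_k\Sigma_{k-1}=\Sigma_M^2-\sum_kQ_k^2$. Therefore
\begin{equation}
\E V_I\ge\E\Bigl[|\Sigma_M|-\frac{\Sigma_M^2}{2R}\Bigr]+\frac1{2R}\sum_{k=1}^M\E Q_k^2 .
\label{eq:segment}
\end{equation}
Let $\pi=\mathbb P(|\Sigma_M|\ge R)$. Always $|\Sigma_M|\le R+\ell\le3R/2$. The expression in square brackets is thus nonnegative, and it is at least $3R/8$ when $|\Sigma_M|\ge R$. The sum $\Sigma_k$ is frozen once $|\Sigma_k|\ge R$, so every window is live with probability at least $1-\pi$.

Fix the history before a live window and the random seeds that all agents use during it. Compare the two runs with $\sigma_k=1$ and $\sigma_k=-1$. Suppose agent $i$ is silent throughout the window in both. By induction on the rounds, every other agent then has the same history in the two runs, so the values $\bar y_t$ agree. The two values of $Q_k$ then differ by exactly $\ell$. Consequently, for at least one of the two signs, either agent $i$ broadcasts in the window or $|Q_k|\ge\ell/2$.

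Let $K_I$ be the expected number of rounds of $I$ in which agent $i$ broadcasts. We have shown that
\[
\sum_{k=1}^M\mathbb P(|Q_k|\ge\ell/2)\ge\tfrac12M(1-\pi)-K_I .
\]
Substituting into \eqref{eq:segment} and using $\ell^2=R^2/M$,
\[
\E V_I\ge\frac{3R\pi}8+\frac{R(1-\pi)}{16}-\frac{RK_I}{8M}\ge\frac R{16}-\frac{RK_I}{8M}.
\]
Now sum over the segments. Since $\sum_IK_I\le K\le nM/4$ and $\ell\ge T/(2nM)$,
\begin{equation}
\E V\ge\frac{nR}{32}\ge\frac{T}{128\sqrt\kappa}.
\label{eq:value}
\end{equation}
With $\eta=1/(128\sqrt\kappa)$, \eqref{eq:reduction} gives expected regret at least $T/(2^{15}\kappa)$.

Either $n=T$ or $n\ge\omega/3$. In both cases the largest of the three bounds proves (i).

For (ii), take $n=1$ and $\kappa=K$, and use the same rule for $\zeta_t$ with
\[
f_t(x,y)=\zeta_tx+y-x,\qquad g_t(x,y)=x-y .
\]
The point $(-1,1)$ is strictly feasible. Again only the feedback of agent $i$ depends on $\zeta_t$, so \eqref{eq:value} holds. We have $f_t+2[g_t]_+=\zeta_tx+|x-y|\ge\zeta_ty$, and every point with $x=y$ is feasible. Hence
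\[
\Reg_0(T)+2\sum_t[g_t(a_t)]_+\ge V,
\]
and taking expectations proves (ii).

Finally, if the protocol is deterministic, the adversary's signs are the only randomness. Some choice of the signs attains at least the expected value, and that choice determines the whole sequence in advance.
\hfill\QED

\end{document}
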